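\documentclass[lettersize,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,amssymb,cite,enumitem}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\MMSE}{\mathrm{MMSE}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}
\title{The Largest MMSE Lower Bound That\\ Finite Data Can Certify}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An auditor holds $n$ samples of a sensitive feature $S$ and a noisy release $X^\sigma=X+\sigma Z\in\R^d$. It must report a lower bound on the minimum mean-squared error (MMSE) of inferring $S$, and the bound must be valid for every distribution. We determine how large this bound can be, separately at each distribution and without any regularity assumption. The answer is the MMSE restricted to the records whose information density $\imath(X;X^\sigma)$ is at most $\log n$. One certificate, built from a reweighted training error and containing no unknown approximation error, attains this value at all distributions. No certificate exceeds it throughout any small total variation neighborhood, even with access to the raw features. The two results match up to a shift of $O(d^{1/3}+\log\log n)$ in $\log n$. In particular, for information-stable features with $I(X;X^\sigma)\gg d^{1/3}$, the certifiable bound jumps from zero to the true MMSE at $\log n=I(X;X^\sigma)$. For Gaussian features we obtain the exact shape of the jump. If the auditor has raw features and tailors the certificate to the true distribution, $\log n$ is replaced by $2\log n$. For Gaussian features at large noise, sanitized samples provably lose almost all of this gain.
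\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{lower} bound on the minimum mean-squared error (MMSE) limits every estimator at once. This makes it a natural privacy guarantee, and it also makes it hard to establish from data. Training a predictor shows what an adversary can do, whereas the guarantee concerns what no adversary can do.

Suppose that a data holder plans to publish features $X\in\R^d$ after adding Gaussian noise, and wishes to protect an attribute $S\in[0,1]$. An auditor receives $n$ pairs $(X^\sigma,S)$. Welfert, Stromberg, Diaz and Sankar \cite{welfert} studied this setting and proved bounds of the form
\begin{equation}\label{eq:source}
\MMSE(S|X^\sigma)\ge \mathrm{MSE}_{\rm train}(\hat h_{\mathcal H})-\epsilon_C-\epsilon_A .
\end{equation}
Here $\hat h_{\mathcal H}$ minimizes the training error over a class $\mathcal H$, $\epsilon_C$ is a concentration term, and $\epsilon_A$ is the squared distance from $\mathcal H$ to the optimal adversary. The auditor does not know $\epsilon_A$. Enlarging $\mathcal H$ reduces it, but also drives the training error to zero. A validation-based variant in \cite{welfert} contains the same unknown term and was vacuous in the reported experiments. That paper leaves open how to obtain bounds that are both tight and computable from limited data.

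We determine how tight such a bound can be. Let $\imath(X;X^\sigma)$ be the information density between the features and their release. Define the \emph{truncated MMSE} of the law $P$ of $(X,S)$ by
\begin{equation}\label{eq:V}
V_P(b):=\inf_h\ \E\big[(S-h(X^\sigma))^2\,\one\{\imath(X;X^\sigma)\le b\}\big].
\end{equation}
Our main result is that the largest lower bound that $n$ samples can certify near $P$ is $V_P(\log n)$. Our contributions are as follows.
\begin{enumerate}[leftmargin=*]
\item We construct one certificate that uses only the pairs $(X^\sigma,S)$, is valid for all distributions, and essentially attains $V_P(\log n)$ at every $P$ (Theorem~\ref{thm:ach}). It has the form \eqref{eq:source}, with a reweighted loss for which $\epsilon_A$ can be replaced by a known constant.
\item We prove a matching converse at every $P$. Any valid certificate, even one that sees $X$, essentially fails to exceed $V_P(\log n)$ at some distribution close to $P$ (Theorem~\ref{thm:conv}). This covers every use of validation data or generalization bounds.
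\item We determine what is gained by tailoring a certificate to one distribution, while keeping it valid for all. With raw features the optimum is $V_P(2\log n)$ (Theorem~\ref{thm:raw}).
\item For class-conditional Gaussian features we find the exact transition curve (Corollary~\ref{cor:gauss}). We also show that at large noise, tailoring gains almost nothing for an auditor who sees only $X^\sigma$ (Theorem~\ref{thm:gauss}).
\end{enumerate}
Short proofs follow their statements. Longer ones are sketched there and given in full in the appendix.

\subsection{Related Work}
The closest works are \cite{welfert} and its predecessor \cite{diaz}, where $\epsilon_A$ is controlled by a Barron constant that depends on the unknown distribution. Kumar and Kargaran \cite{kumar} give lower confidence bounds on the best risk in a prescribed class of decoders, rather than among all adversaries.

Without added noise, the Bayes risk cannot be estimated at any uniform rate \cite{antos}. Barber \cite{barber} showed by a resampling argument that distribution-free inference on a regression function is severely limited. Lee and Barber \cite{lee} identified $n^2$ as the critical effective support size. M\"uller, Luo and Barber \cite{muller} showed that a valid lower bound on the risk of a class cannot exceed its training error on much more than $n^2$ samples. Their examples show that what happens between $n$ and $n^2$ depends on the class. Theorem~\ref{thm:raw}(i) is this resampling argument applied to $X$. Our other results show which end of that range is attainable for the MMSE under noise.

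Goldfeld \emph{et al.} \cite{goldfeld} proved rates $e^{O(d)}n^{-1/2}$ for smoothed empirical measures of raw subgaussian samples, together with exponential worst-case lower bounds for entropy estimation. Gitiaux and Rangwala \cite{gitiaux} related fairness certificates to the $\chi^2$-information between features and their representation. Romanov, Bendory and Ordentlich \cite{romanov} found a threshold at channel capacity for learning the centers of a Gaussian mixture. To our knowledge, the optimal certifiable MMSE at an individual distribution has not been characterized before.

Several of our tools are classical. Approximating an output law by about $e^{\imath}$ random inputs is channel resolvability \cite{han}. Our use of it combines the auxiliary output densities and threshold decoders of \cite{ppv} with an exchangeability argument familiar from contrastive bounds \cite{poole}. Adding further noise and extrapolating is the idea of simulation-extrapolation \cite{simex}. Poissonized moment matching comes from \cite{valiant,wu}, and the statistic in Theorem~\ref{thm:raw} is a kernel version \cite{gretton} of a collision test \cite{paninski}.

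\subsection{Outline}
Section~\ref{sec:setup} defines certificates. Section~\ref{sec:ach} constructs ours, and Section~\ref{sec:conv} shows that it is optimal. Section~\ref{sec:ill} treats Gaussian features, and Section~\ref{sec:end} concludes.

\section{Problem Setup}\label{sec:setup}
Let $P$ be an arbitrary law of $(X,S)$ on $\R^d\times[0,1]$. The release is $Y:=X^\sigma=X+\sigma Z$, where $Z\sim\mathcal N(0,I)$ is independent of $(X,S)$ and $\sigma>0$ is known. We write
\[
\MMSE_P:=\inf_h\E[(S-h(Y))^2],
\]
where predictors $h$ are measurable and take values in $[0,1]$. Let $\varphi$ be the density of $\sigma Z$, and let $p(y)=\E\varphi(y-X)$ be the density of $Y$. The information density under $P$ is
\[
\imath(x;y):=\log\frac{\varphi(y-x)}{p(y)} .
\]
We abbreviate $\imath=\imath(X;Y)$, so that $\E\imath=I(X;X^\sigma)$. The function $V_P$ in \eqref{eq:V} is nondecreasing, and
\begin{equation}\label{eq:Vbounds}
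\MMSE_P-\Pb(\imath>b)\le V_P(b)\le\min\{\MMSE_P,\Pb(\imath\le b)\},\qquad \Pb(\imath\le b)\le e^b .
\end{equation}

A \emph{sanitized certificate} $L$ is a possibly randomized function of $n$ i.i.d.\ copies of $(Y,S)$. A \emph{raw certificate} is a possibly randomized function of $n$ i.i.d.\ copies of $(X,S)$. Every sanitized certificate is also a raw one, since the noise can be simulated. A certificate is \emph{$\delta$-valid} if
\[
\Pb_Q(L\le\MMSE_Q)\ge1-\delta\qquad\text{for every law $Q$ on }\R^d\times[0,1].
\]

\noindent\textbf{Notation:} Logarithms are natural, and $\TV(P,Q)=\sup_A|P(A)-Q(A)|$. The letters $C,c$ denote positive absolute constants that may change between occurrences. Throughout, $n\ge3$ and $\epsilon,\delta\in(0,1/2]$. In constructions and proofs we rescale so that $\sigma=1$.

\section{General Lower Bounds}\label{sec:ach}
Let $\mathcal H_k$ be the class of softmax networks of width $k$,
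\[
h(y)=\frac{\sum_{j=1}^k s_je^{a_j\cdot y+b_j}}{\sum_{j=1}^k e^{a_j\cdot y+b_j}},\qquad s_j\in[0,1],\ a_j\in\R^d,\ b_j\in\R .
\]
Let $\mathcal Q_k$ be the class of densities $q(y)=\frac1k\sum_{j=1}^k\varphi(y-x_j)$. We first show that, after a suitable reweighting of the loss, the approximation error of $\mathcal H_k$ has a bound that does not depend on $P$.

\begin{prop}\label{prop:soft}
Let $P$ be any law and $k\ge1$.
\begin{enumerate}
\item[(i)] Let $q$ be a probability density, let $B>0$, and let $w(x,y)\in[0,1]$ satisfy $\varphi(y-x)w(x,y)\le Bq(y)$ for all $x,y$. Then
\[
\inf_{h\in\mathcal H_k}\E[(S-h(Y))^2w(X,Y)]\le\MMSE_P+\frac{2B}{k}.
\]
\item[(ii)] For all $b\in\R$ and $\gamma>0$, some $q\in\mathcal Q_k$ satisfies $\Pb(\imath\le b,\ q(Y)<\gamma p(Y))\le2\gamma+2e^b/k$.
\end{enumerate}
\end{prop}
\begin{proof}
Draw a codebook $(X_j,S_j)_{j=0}^k$ i.i.d.\ from $P$ and an independent uniform index $J$, and put $Y=X_J+Z$. The posterior of $J$ is $\pi_j(y)=\varphi(y-X_j)/\sum_l\varphi(y-X_l)$. Write $\pi=\pi_J(Y)$. Then
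\begin{equation}\label{eq:meta}
\E[\pi\, w(X_J,Y)]=\frac1{k+1}\E\int\sum_j\pi_j(y)\varphi(y-X_j)w(X_j,y)\,dy\le\frac Bk .
\end{equation}

(i) Let $h(y)=\sum_{j\ne J}S_j\varphi(y-X_j)/\sum_{j\ne J}\varphi(y-X_j)$. This function lies in $\mathcal H_k$ and is independent of $(X_J,S_J,Y)$. The conditional mean of $S_J$ given $Y$ and the codebook is $\bar S=\sum_j\pi_j(Y)S_j$, so $\E(S_J-\bar S)^2\le\MMSE_P$. Moreover, $S_J-\bar S=(1-\pi)(S_J-h(Y))$ and $w\le(1-\pi)^2+2\pi w$. By \eqref{eq:meta}, the weighted risk of $h$ is at most $\MMSE_P+2B/k$ on average over $h$.

(ii) Apply \eqref{eq:meta} with the weight $\one\{\imath\le b\}$, the density $p$ and $B=e^b$. This gives $\Pb(\imath\le b,\pi>1/2)\le2e^b/k$. Given the codebook, $Y$ has density $\bar p=\frac1{k+1}\sum_j\varphi(\cdot-X_j)$, so $\Pb(\bar p(Y)<2\gamma p(Y))\le2\gamma$. The density $q=\frac1k\sum_{j\ne J}\varphi(\cdot-X_j)$ is independent of $(X_J,Y)$ and satisfies $q(Y)\ge(1-\pi)\bar p(Y)$. The claim therefore holds on average over $q$.
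\end{proof}

Useful weights $w$ depend on the noise energy $|Y-X|^2$, which the auditor does not observe. However, adding more noise to $Y$ tilts the law of this energy exponentially, and a signed combination of such tilts can imitate the weight. This leads to the following construction.

\vspace{3pt}\noindent\textbf{Parameters.} Put $\gamma=\epsilon/C_0$ for a large absolute constant $C_0$. If $d<16/\gamma$, append independent $\mathcal N(0,1)$ coordinates to $Y$ until $d=\lceil16/\gamma\rceil$. This amounts to padding $X$ with zeros, and changes neither $\MMSE_P$ nor $V_P$. With a small absolute constant $c_0$, set
\[
m=\lceil(d/\gamma^2)^{1/3}\rceil,\qquad\lambda=\frac1{\sqrt{dm}},\qquad k=\Big\lfloor\frac{c_0\gamma^2n}{49^m\,d\log(n/\delta)}\Big\rfloor,\qquad B=\gamma k .
\]
Then $1/\gamma\le m\le d/4$, so $m\lambda\le1/2$. If $k=0$, output $L^\star=0$.

\vspace{3pt}\noindent\textbf{Weights.} For $q\in\mathcal Q_k$, $y\in\R^d$ and $v>0$, let
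\begin{equation}\label{eq:g}
g_{q,y}(v)=\min\{1,(4v-1)_+\}\cdot\frac1m\int_0^m\frac{Bq(y)}{Bq(y)+(2\pi e)^{-d/2}e^tv^{-1/\lambda}}\,dt,
\end{equation}
and put $g_{q,y}(0)=0$. Let $\mathcal J$ be the Jackson operator on $[0,14]$ \cite{devore}. It is a linear map from $C[0,14]$ to polynomials of degree at most $m$, with
\begin{equation}\label{eq:jackson}
\|\mathcal Jg\|_\infty\le\|g\|_\infty,\qquad\|\mathcal Jg-g\|_\infty\le C\,\mathrm{Lip}(g)/m .
\end{equation}
Write $(\mathcal Jg_{q,y})(v)=\sum_{j=0}^mc_j^q(y)v^j$.

\vspace{3pt}\noindent\textbf{Certificate.} For each sample $(Y_i,S_i)$, draw a fresh $Z_i'\sim\mathcal N(0,I)$. For $0\le j\le m$, put
\[
Y_{ij}=Y_i+\sqrt{\frac{j\lambda}{1-j\lambda}}\,Z_i',\qquad M_j=(1-j\lambda)^{-d/2}e^{-j\lambda d/2}.
\]
With a suitable absolute constant $C_1$, define
\begin{equation}\label{eq:L}
\widehat R(q,h)=\frac1n\sum_{i=1}^n\sum_{j=0}^mM_j\,c_j^q(Y_{ij})\,(S_i-h(Y_{ij}))^2,\qquad
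L^\star=\Big(\sup_{q\in\mathcal Q_k}\inf_{h\in\mathcal H_k}\widehat R(q,h)-C_1\gamma\Big)_+ .
\end{equation}

\begin{theorem}[Achievability]\label{thm:ach}
The sanitized certificate $L^\star$ is $\delta$-valid. Moreover, for all laws $P$ and $Q$, with probability at least $1-\delta$ under $Q$,
\[
V_P(\log n-\Lambda)-\epsilon-\TV(P,Q)\ \le\ L^\star\ \le\ \MMSE_Q,
\]
where $\Lambda=C(d/\epsilon^2)^{1/3}+C/\epsilon+\log\log(n/\delta)$.
\end{theorem}
\begin{proof}[Proof sketch]\let\qed\relax
Uniformly in $q$, $h$ and the distribution, $\widehat R(q,h)$ estimates a weighted risk of the kind in Proposition~\ref{prop:soft}(i). This gives validity. For the density in Proposition~\ref{prop:soft}(ii), the weight is close to one on most of $\{\imath\le\log n-\Lambda\}$. This gives the lower bound. See Appendix~\ref{app:ach}.
\end{proof}

\begin{remark}
As in \cite{welfert,diaz}, we assume that the empirical minimum over $h$ is computed exactly, and we make no claim about running time. The maximization over $q$ affects only tightness. Any data-dependent choice of $q\in\mathcal Q_k$ gives a valid certificate.
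\end{remark}

\section{Limits on All Lower Bounds}\label{sec:conv}
Theorem~\ref{thm:ach} gives a guarantee throughout a neighborhood of each $P$. The next theorem shows that this guarantee cannot be improved at any $P$.

\begin{theorem}[Converse]\label{thm:conv}
For every law $P$ and every $\delta$-valid raw certificate $L$, there is a law $Q$ with $\TV(P,Q)\le\epsilon$ such that
\[
\Pb_Q\Big(L>V_P\big(\log n+2\log\log n+C\log(1/\epsilon)\big)+\epsilon\Big)\le\delta+\epsilon .
\]
\end{theorem}
\begin{proof}[Proof sketch]\let\qed\relax
Replace $P$ by its empirical law on roughly $n\log^2n$ random points. An adversary who knows these points can decode every record of large information density, so the MMSE drops to the truncated value. The auditor could notice the replacement only through repeated points. We match the statistics of these repetitions by adding a small mass of atoms to both laws. See Appendix~\ref{app:conv}.
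\end{proof}

The probability $\delta$ cannot be avoided, since a valid certificate may output anything with that probability. Note also that $|\MMSE_Q-\MMSE_P|\le\epsilon$, so $Q$ is essentially as private as $P$. Combining the two theorems with \eqref{eq:Vbounds} gives a sharp threshold.

\begin{corollary}\label{cor:threshold}
Consider laws $P_d$ whose mutual information $I_d=I(X;X^\sigma)$ satisfies $I_d/d^{1/3}\to\infty$, and for which $\imath/I_d\to1$ in probability. Fix $\theta>0$, $\epsilon$ and $\delta$. The following hold for all large $d$.
\begin{enumerate}
\item[(i)] If $\log n\ge(1+\theta)I_d$, then $\Pb_{P_d}(L^\star\ge\MMSE_{P_d}-2\epsilon)\ge1-\delta$.
\item[(ii)] If $\log n\le(1-\theta)I_d$, then every $\delta$-valid raw certificate satisfies $\Pb_Q(L>2\epsilon)\le\delta+\epsilon$ for some $Q$ with $\TV(P_d,Q)\le\epsilon$.
\end{enumerate}
\end{corollary}

\begin{remark}
Privacy depends on what the release reveals about $S$, but the cost of certifying it depends on what the release reveals about $X$. Corollary~\ref{cor:threshold} applies even when $S$ is independent of $X$. Bounding or clipping the features does not evade the converse, because all laws in its proof are supported on the support of $P$.
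\end{remark}

In Theorem~\ref{thm:conv} one cannot always take $Q=P$. An auditor who has guessed $P$ exactly can do better at that one law, and the next theorem says by how much.

\begin{theorem}[Tailored raw certificates]\label{thm:raw}
Let $P$ be any law.
\begin{enumerate}
\item[(i)] Every $\delta$-valid raw certificate satisfies $\Pb_P\big(L>V_P(2\log n+C\log\frac1\epsilon)+\epsilon\big)\le\delta+\epsilon$.
\item[(ii)] Some $\delta$-valid raw certificate, depending on $P$, satisfies $\Pb_P\big(L\ge V_P(2\log n-C\log\frac1{\epsilon\delta})-\epsilon\big)\ge1-\delta$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof sketch]\let\qed\relax
Part (i) follows by resampling from much more than $n^2$ points. For (ii), we embed each record as its output density, truncated at information density $b$. Inner products of embedded records lie in $[0,3e^b]$. Consequently $O(e^{b/2})$ samples suffice to test whether the mean embedding agrees with that of $P$. See Appendix~\ref{app:raw}.
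\end{proof}

\subsection{Limitations of Sanitized Samples}
The shift $\Lambda$ in Theorem~\ref{thm:ach} grows as a power of $d$. Some power of $d$ is necessary, as the following example shows.

\begin{prop}\label{prop:slack}
Let $P$ be the law with $X=0$ and $S\sim\mathrm{Ber}(1/2)$, so that $V_P(0)=\MMSE_P=1/4$. For each $\epsilon$ there is $c_\epsilon>0$ such that the following holds for all large $d$. If $\log n\le c_\epsilon d^{1/6}$, then every $\delta$-valid sanitized certificate satisfies $\Pb_Q(L>\epsilon)\le\delta+\epsilon$ for some $Q$ with $\TV(P,Q)\le\epsilon$.
\end{prop}
\begin{proof}[Proof sketch]\let\qed\relax
A small fraction of records with varying scales hides whether the remaining features are zero or Gaussian with a small variance. Theorem~\ref{thm:raw}(i) applies in the second case. See Appendix~\ref{app:slack}.
\end{proof}

\section{Illustration of Results}\label{sec:ill}
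We evaluate the results on the class-conditional Gaussian model with a common covariance. Let $P_d$ be given by
\begin{equation}\label{eq:ccg}
S\sim\mathrm{Ber}(1/2),\qquad(X\,|\,S=s)\sim\mathcal N(\mu_s,\tau^2I),
\end{equation}
where $\tau>0$, $\sigma$ and $|\mu_1-\mu_0|$ stay fixed as $d\to\infty$. The MMSE does not depend on $d$, and we denote it by $\mathsf m$. Put
\[
\rho=\frac{\tau^2}{\tau^2+\sigma^2},\qquad\mathcal I_d=\frac d2\log\Big(1+\frac{\tau^2}{\sigma^2}\Big),
\]
and let $\Phi$ be the standard normal distribution function.

\begin{corollary}\label{cor:gauss}
Fix $\epsilon,\delta$ and $z\in\R$, and let $\log n=\mathcal I_d+z\sqrt{\rho d}+o(\sqrt d)$. For large $d$ and every $Q$ with $\TV(P_d,Q)\le\epsilon$,
\[
\Pb_Q\big(L^\star\ge\mathsf m\,\Phi(z)-3\epsilon\big)\ge1-\delta .
\]
Conversely, every $\delta$-valid raw certificate satisfies $\Pb_Q(L>\mathsf m\,\Phi(z)+2\epsilon)\le\delta+\epsilon$ for some such $Q$.
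\end{corollary}
\begin{proof}
Rotate so that $\mu_1-\mu_0$ lies along the first axis. Then $\imath=\imath_1+\imath'$, where $\imath_1$ is the information density of the first coordinate and has a fixed law. The other coordinates of $(X,Y)$ are independent of $S$ and of the first coordinate. Their contribution $\imath'$ is a sum of $d-1$ i.i.d.\ terms $\mathcal I_d/d+(G_1^2-G_2^2)/2$, where $G_1,G_2$ are standard Gaussians with squared correlation $1-\rho$. Each term has variance $\rho$.

Let $b=\mathcal I_d+z\sqrt{\rho d}+o(\sqrt d)$. Replacing $\imath$ by $\imath'$ in \eqref{eq:V} changes its value by at most $\Pb(|\imath'-b|\le|\imath_1|)=o(1)$. After this replacement the infimum equals $\mathsf m\,\Pb(\imath'\le b)$, by independence. The central limit theorem gives $V_{P_d}(b)\to\mathsf m\,\Phi(z)$. The shifts in Theorems~\ref{thm:ach} and~\ref{thm:conv} are both $o(\sqrt d)$, so the claims follow.
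\end{proof}

By Theorem~\ref{thm:raw}, a tailored raw certificate follows the same curve with $2\log n$ in place of $\log n$. Its threshold is therefore $\mathcal I_d/2$. At large noise, sanitized samples lose almost all of this gain, and no perturbation of the Gaussian law is needed to see it.

\begin{theorem}\label{thm:gauss}
In the model \eqref{eq:ccg}, let $\rho<1/25$ and $\log n\le(1-5\sqrt\rho)\,\mathcal I_d$. Then every sequence of $\delta$-valid sanitized certificates satisfies, for every $\epsilon>0$,
\[
\limsup_{d\to\infty}\Pb_{P_d}(L>\epsilon)\le\delta .
\]
\end{theorem}
\begin{proof}[Proof sketch]\let\qed\relax
Replace $P_d$ by a random codebook of rate slightly below $\mathcal I_d/d$, for which the MMSE vanishes. Many codewords are sampled more than once, but a second-moment calculation shows that the noise hides these repetitions. See Appendix~\ref{app:gauss}.
\end{proof}

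\begin{remark}
In the model \eqref{eq:ccg}, logistic regression has $\epsilon_A=0$ \cite{welfert}. Thus \eqref{eq:source} is a useful bound for an auditor who is willing to assume the model. Theorem~\ref{thm:gauss} shows that reaching any nontrivial conclusion without that assumption takes exponentially many samples, even when the model is exactly correct.
\end{remark}

\section{Concluding Remarks}\label{sec:end}
An assumption-free audit with $n$ samples can certify the part of the MMSE carried by records of information density at most $\log n$. It cannot certify more in a way that survives small changes of the distribution. The optimum is attained by a reweighted training error, so validation data offer no further gain.

Three questions remain open. The optimal shift $\Lambda$ lies between order $d^{1/6}$ and order $d^{1/3}$. For sanitized certificates tailored to one law, our general results place the optimum between $V_P(\log n)$ and $V_P(2\log n)$, and Theorem~\ref{thm:gauss} closes this range only for Gaussian features as $\rho\to0$. Finally, we do not know whether $V_P(\log n)$ can be attained from sanitized samples in time polynomial in $n$ and $d$.

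\begin{thebibliography}{99}
\bibitem{welfert} M. Welfert, N. Stromberg, M. Diaz, and L. Sankar, ``Lower bounds on the MMSE of adversarially inferring sensitive features,'' arXiv:2505.09004, 2025.
\bibitem{diaz} M. Diaz, P. Kairouz, and L. Sankar, ``Lower bounds for the MMSE via neural network estimation and their applications to privacy,'' arXiv:2108.12851, 2021.
\bibitem{kumar} M. Kumar and S. Kargaran, ``A hierarchy of risk certificates for representation-based prediction,'' arXiv:2611.33333, 2026.
\bibitem{antos} A. Antos, L. Devroye, and L. Gy\"orfi, ``Lower bounds for Bayes error estimation,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol. 21, 1999.
\bibitem{barber} R. F. Barber, ``Is distribution-free inference possible for binary regression?'' \emph{Electron. J. Statist.}, vol. 14, 2020.
\bibitem{lee} Y. Lee and R. F. Barber, ``Distribution-free inference for regression: discrete, continuous, and in between,'' in \emph{NeurIPS}, 2021.
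\bibitem{muller} M. M. M\"uller, Y. Luo, and R. F. Barber, ``Are all models wrong? Fundamental limits in distribution-free empirical model falsification,'' arXiv:2502.06765, 2025.
\bibitem{goldfeld} Z. Goldfeld, K. Greenewald, J. Niles-Weed, and Y. Polyanskiy, ``Convergence of smoothed empirical measures with applications to entropy estimation,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, 2020.
\bibitem{gitiaux} X. Gitiaux and H. Rangwala, ``Learning smooth and fair representations,'' in \emph{AISTATS}, 2021.
\bibitem{romanov} E. Romanov, T. Bendory, and O. Ordentlich, ``On the role of channel capacity in learning Gaussian mixture models,'' arXiv:2202.07707, 2022.
\bibitem{han} T. S. Han and S. Verd\'u, ``Approximation theory of output statistics,'' \emph{IEEE Trans. Inf. Theory}, vol. 39, 1993.
\bibitem{ppv} Y. Polyanskiy, H. V. Poor, and S. Verd\'u, ``Channel coding rate in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.
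\bibitem{poole} B. Poole, S. Ozair, A. van den Oord, A. Alemi, and G. Tucker, ``On variational bounds of mutual information,'' in \emph{ICML}, 2019.
\bibitem{simex} J. R. Cook and L. A. Stefanski, ``Simulation-extrapolation estimation in parametric measurement error models,'' \emph{J. Amer. Statist. Assoc.}, vol. 89, 1994.
\bibitem{valiant} G. Valiant and P. Valiant, ``Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs,'' in \emph{STOC}, 2011.
\bibitem{wu} Y. Wu and P. Yang, ``Minimax rates of entropy estimation on large alphabets via best polynomial approximation,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016.
\bibitem{gretton} A. Gretton, K. Borgwardt, M. Rasch, B. Sch\"olkopf, and A. Smola, ``A kernel two-sample test,'' \emph{J. Mach. Learn. Res.}, vol. 13, 2012.
\bibitem{paninski} L. Paninski, ``A coincidence-based test for uniformity given very sparsely sampled discrete data,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, 2008.
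\bibitem{devore} R. A. DeVore and G. G. Lorentz, \emph{Constructive Approximation}. Springer, 1993.
\bibitem{ssbd} S. Shalev-Shwartz and S. Ben-David, \emph{Understanding Machine Learning}. Cambridge Univ. Press, 2014.
\bibitem{finner} H. Finner, ``A generalization of H\"older's inequality and some probability inequalities,'' \emph{Ann. Probab.}, vol. 20, 1992.
\end{thebibliography}

\appendix
\subsection{Proof of Theorem \ref{thm:ach}}\label{app:ach}
Both $\log d$ and $\log(1/\gamma)$ are $O(m)$. Also $m\le C(d/\epsilon^2)^{1/3}+C/\epsilon$ in terms of the dimension before padding. If $k=0$, then $\log n-\Lambda\le\log\epsilon$ once the constant in $\Lambda$ is large enough, and the claim follows from \eqref{eq:Vbounds}. Assume from now on that $k\ge1$.

Let $v(z)=\exp(\lambda(|z|^2-d)/2)$, so that $\varphi(z)=(2\pi e)^{-d/2}v(z)^{-1/\lambda}$. Define
\[
w_q(x,y)=g_{q,y}(v(y-x)),\qquad R_Q(q,h)=\E_Q[(S-h(Y))^2w_q(X,Y)].
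\]
By \eqref{eq:g}, we have $0\le w_q\le1$ and $\varphi(y-x)w_q(x,y)\le Bq(y)$. Since $-\log(1-u)-u\le u^2$ for $|u|\le1/2$,
\begin{equation}\label{eq:mgf}
\E\, v(Z)^j=(1-j\lambda)^{-d/2}e^{-j\lambda d/2}\le e^{dj^2\lambda^2/2}\le e^{|j|/2}\qquad(|j|\le m).
\end{equation}

\emph{Step 1: bias.} The vector $Y_{ij}-X_i$ is independent of $(X_i,S_i)$ and has law $\mathcal N(0,(1-j\lambda)^{-1}I)$. Its density is $\varphi(z)v(z)^j/M_j$. Therefore
\[
\E_Q\widehat R(q,h)=\E_Q\big[(S-h(Y))^2\,(\mathcal Jg_{q,Y})(v(Z))\big].
\]
The average over $t$ in \eqref{eq:g} is a moving average, of length $m$, of a $[0,1]$-valued function of $\lambda^{-1}\log v$. It is thus $1/m$-Lipschitz in that variable. As $g_{q,y}$ vanishes for $v\le1/4$, we get $\mathrm{Lip}(g_{q,y})\le4+4/(\lambda m)=4+4\sqrt{d/m}$. By \eqref{eq:jackson} and the choice of $m$,
\[
|\mathcal Jg_{q,y}-g_{q,y}|\le C\gamma\quad\text{on }[0,14],\text{ for every }y.
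\]
A polynomial of degree at most $m$ that is bounded by one on $[0,14]$ is dominated outside this interval by the corresponding Chebyshev polynomial. It is therefore at most $(2v/7)^m$ in absolute value for $v>14$. Using \eqref{eq:mgf} and $m\ge1/\gamma$,
\begin{equation}\label{eq:bias}
|\E_Q\widehat R(q,h)-R_Q(q,h)|\le C\gamma+2(2\sqrt e/7)^m\le C\gamma .
\end{equation}

\emph{Step 2: uniform deviation.} Let $\mathcal F$ be the class of functions $\sum_{l=0}^ks_le^{\ell_l(y)}/\sum_{l=0}^ke^{\ell_l(y)}$, where $s_l\in[0,1]$ and each $\ell_l$ is affine in $(y,|y|^2)$. It contains $\mathcal H_k$, and it contains the integrand of \eqref{eq:g} for every fixed $t$ and $v$.

If independent standard Gumbel variables are added to the $\ell_l$, then index $l$ is the largest with probability proportional to $e^{\ell_l(y)}$. Each $s_l$ is also the mean of a random bit. Hence every member of $\mathcal F$ is an average of functions $f(y)=s_{l(y)}$, where $s_l\in\{0,1\}$ and $l(y)$ is the first maximizer of $k+1$ functions affine in $(y,|y|^2)$.

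On $n$ given points, the map $l(\cdot)$ is determined by the signs of at most $n(k+1)^2$ linear forms in $(k+1)(d+2)$ parameters. A family of $N$ linear forms in $D$ variables has at most $(2N+1)^D$ sign patterns. As $k\le n$, the functions $f$ have at most $\exp(Ckd\log n)$ distinct restrictions to these points. For $F,h\in\mathcal F$, the function $F(y)(s-h(y))^2$ is an average of products $f_0(y)(s-f_1(y))(s-f_2(y))$ of such functions. Symmetrization and Massart's lemma \cite{ssbd} now give, for i.i.d.\ pairs $(W_i,S_i)$ with any law,
\begin{equation}\label{eq:rad}
\E\sup_{F,h\in\mathcal F}\Big|\frac1n\sum_iF(W_i)(S_i-h(W_i))^2-\E[F(W_1)(S_1-h(W_1))^2]\Big|\le C\sqrt{\frac{kd\log n}n}.
\end{equation}

Bernstein's growth inequality \cite{devore} states that a polynomial of degree at most $m$, bounded by one on $[-1,1]$, has modulus at most $\max_\pm|\zeta\pm\sqrt{\zeta^2-1}|^m$ at $\zeta\in\mathbb C$. This is at most $7^m$ for $|\zeta|\le3$. Take $\zeta=v/7-1$ and apply Cauchy's estimate on the circle $|v|=14$. It follows that the $j$th coefficient of $\mathcal Jg$ is a linear functional of $g\in C[0,14]$ with norm at most $7^m14^{-j}$. Thus
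\[
c_j^q(y)=\int g_{q,y}(v)\,\kappa_j(dv)
\]
for a fixed signed measure $\kappa_j$, and $\sum_jM_j\|\kappa_j\|\le2\cdot7^m$ by \eqref{eq:mgf}.

Apply \eqref{eq:rad} for each $j$, with $W_i=Y_{ij}$. Each sample contributes at most $2\cdot7^m/n$ in absolute value to $\widehat R$. McDiarmid's inequality then shows that, with probability at least $1-\delta$,
\[
\sup_{q,h}|\widehat R(q,h)-\E_Q\widehat R(q,h)|\le C\,7^m\sqrt{\frac{kd\log(n/\delta)}n}\le\gamma,
\]
provided $c_0$ is small. By \eqref{eq:bias}, we can choose $C_1$ so that on this event
\begin{equation}\label{eq:good}
\sup_{q,h}|\widehat R(q,h)-R_Q(q,h)|\le(C_1-2)\gamma .
\end{equation}

\emph{Step 3: validity.} Proposition~\ref{prop:soft}(i) gives $\inf_hR_Q(q,h)\le\MMSE_Q+2\gamma$ for every $q$. Hence \eqref{eq:good} implies $L^\star\le\MMSE_Q$.

\emph{Step 4: tightness.} Define $b$ by $e^b=\gamma^2Be^{-m}$. By the choice of $k$, we have $b\ge\log n-\Lambda$. Take $q$ from Proposition~\ref{prop:soft}(ii), applied to $P$. Suppose that $\imath\le b$, $q(Y)\ge\gamma p(Y)$ and $v(Z)\ge1/2$. Then $e^t\varphi(Z)\le\gamma Bq(Y)$ for all $t\le m$, so $w_q(X,Y)\ge1-\gamma$. By \eqref{eq:mgf}, $\Pb(v(Z)<1/2)\le(\sqrt e/2)^m\le C\gamma$. Consequently, for every $h$,
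\[
R_Q(q,h)\ge R_P(q,h)-\TV(P,Q)\ge V_P(b)-C\gamma-\TV(P,Q).
\]
Together with \eqref{eq:good}, this proves the lower bound when $C_0$ is large enough. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:conv}}\label{app:conv}
We use two lemmas.

\begin{lemma}\label{lem:code}
Let $\widehat P_M$ be the empirical law of $M$ i.i.d.\ draws from $P$. If $M\ge\gamma^{-3}$ and $e^b\ge M/\gamma^2$, then $\MMSE_{\widehat P_M}\le V_P(b)+2\gamma$ with probability at least $1-2\gamma$.
\end{lemma}
\begin{proof}
Let $h(y)=\E[S\,|\,Y=y,\imath\le b]$, which attains $V_P(b)$. Denote the draws by $(X_j,S_j)$. Consider the estimator that outputs $S_j$ for the first $j$ with $\imath(X_j;y)>b$, and outputs $h(y)$ if there is no such $j$. When the true index is $J$, its loss is at most
\[
(S_J-h(Y))^2\,\one\{\imath(X_J;Y)\le b\}+\one\{\imath(X_j;Y)>b\text{ for some }j\ne J\}.
\]
Given the draws, the mean of the first term is an average of $M$ i.i.d.\ variables in $[0,1]$ with mean $V_P(b)$. The second term has overall mean at most $Me^{-b}$, because $\E e^{\imath(X_j;y)}=1$ for every $y$. Apply Chebyshev's inequality to the first conditional mean and Markov's inequality to the second.
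\end{proof}

\begin{lemma}\label{lem:match}
Let $R\ge1$ be an integer, $\gamma\in(0,1/2]$ and $x_0=\gamma/R^2$. There are finitely supported probability measures $\nu_0,\nu_1$ on $[0,1]$ with the same first $R$ moments, such that $\nu_0(\{0\})\ge1-\gamma$ and $\nu_1(\{x_0\})\ge1-\gamma$.
\end{lemma}
\begin{proof}
Polynomials $f$ of degree at most $R$ on $[0,1]$ satisfy Markov's inequality $\|f'\|_\infty\le2R^2\|f\|_\infty$ \cite{devore}. So the functional $f\mapsto f(x_0)-f(0)$ has norm at most $2\gamma$ on this space. By the Hahn--Banach and Carath\'eodory theorems, it is represented by a finitely supported signed measure $\omega_+-\omega_-$ of total mass $\|\omega_+\|+\|\omega_-\|\le2\gamma$. It annihilates constants, so $\omega_+$ and $\omega_-$ have the same mass $a\le\gamma$. Take $\nu_0=(\delta_0+\omega_+)/(1+a)$ and $\nu_1=(\delta_{x_0}+\omega_-)/(1+a)$, where $\delta_x$ is the point mass at $x$.
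\end{proof}

Let $\gamma$ be a small absolute multiple of $\epsilon$. Put $N=4n/\gamma^3$ and $R=\lceil2\log N\rceil+7$, and take $x_0,\nu_0,\nu_1$ from Lemma~\ref{lem:match}. For $a\in\{0,1\}$, define the random measure
\[
\Xi_a=N\nu_a(\{0\})\,P+\sum_{x\in\mathrm{supp}\,\nu_a\setminus\{0\}}x\sum_{l=1}^{K_x}\delta_{U_{x,l}} .
\]
Here $K_x\sim\mathrm{Poisson}(N\nu_a(\{x\})/x)$ and $U_{x,l}\sim P$, all independently. Let $Q_a$ be $\Xi_a$ normalized to mass one, with $Q_a=P$ if $\Xi_a=0$.

\emph{Step 1: the two random laws.} The total mass of $\Xi_a$ has mean $N$ and variance at most $N$. Call the term indexed by $x=0$ the main part of $\Xi_0$, and the term indexed by $x_0$ the main part of $\Xi_1$. The mass of the main part has mean at least $(1-\gamma)N$ and variance at most $N$. With probability at least $1-\gamma$, both masses are within $\gamma N$ of their means. The main part then carries a fraction at least $1-3\gamma$ of $Q_a$.

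For $a=0$ this gives $\TV(Q_0,P)\le3\gamma$. For $a=1$, the law $Q_1$ is within $3\gamma$ of $\widehat P_M$, where $M=K_{x_0}\in[\gamma^{-3},2NR^2/\gamma]$. The MMSE is $1$-Lipschitz in total variation. Applying Lemma~\ref{lem:code} conditionally on the counts gives
\begin{equation}\label{eq:alt}
\Pb\big(\MMSE_{Q_1}\le V_P(b)+5\gamma\big)\ge1-3\gamma,\qquad b:=\log\frac{2NR^2}{\gamma^3}\le\log n+2\log\log n+C\log\frac1\epsilon .
\end{equation}

\emph{Step 2: indistinguishability.} Given $\Xi_a$, draw a Poisson point process with intensity $\Xi_a$. An atom of weight $x$ produces $\mathrm{Poisson}(x)$ copies of its location. By Poisson thinning, the resulting multiset has the following unconditional law. Independently for each $r\ge1$, draw $\mathrm{Poisson}(N\alpha_{a,r})$ i.i.d.\ points from $P$ and repeat each of them $r$ times, where
\[
\alpha_{a,r}=\int\frac{e^{-x}x^{r-1}}{r!}\,\nu_a(dx).
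\]
This formula also accounts for the term $x=0$, which contributes only to $r=1$. Expanding $e^{-x}$ and using the matched moments, the total variation distance between the two multisets is at most
\[
N\sum_{r\ge1}|\alpha_{0,r}-\alpha_{1,r}|\le N\sum_{s>R}\ \sum_{r-1+l=s}\frac1{r!\,l!}\le N\sum_{s>R}\frac{2^s}{s!}\le Ne^{2e-R}\le\gamma .
\]
By Chebyshev's inequality, each multiset has at least $n$ points except with probability $O(\gamma)$. Given $\Xi_a$ and a total count of at least $n$, the first $n$ points in a uniformly random order are i.i.d.\ from $Q_a$. Hence
\begin{equation}\label{eq:tv}
\TV\big(\E Q_0^{\otimes n},\E Q_1^{\otimes n}\big)\le C\gamma .
\end{equation}

\emph{Step 3: conclusion.} By validity and \eqref{eq:alt}, the event $\{L>V_P(b)+5\gamma\}$ has probability at most $\delta+3\gamma$ under $\E Q_1^{\otimes n}$. By \eqref{eq:tv}, it has probability at most $\delta+C\gamma$ under $\E Q_0^{\otimes n}$. Some realization $Q$ of $Q_0$ with $\TV(P,Q)\le3\gamma$ therefore gives it probability at most $(\delta+C\gamma)/(1-\gamma)\le\delta+\epsilon$. \hfill$\square$

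\subsection{Proof of Theorem \ref{thm:raw}}\label{app:raw}
Put $\gamma=\epsilon/3$.

(i) Let $M=\lceil n^2/\gamma^3\rceil$ and $e^b=M/\gamma^2$. A sample of size $n$ from $\widehat P_M$ repeats an index with probability at most $n^2/M\le\gamma$. Given that it does not, it is i.i.d.\ from $P$. By validity and Lemma~\ref{lem:code}, $\Pb_P(L>V_P(b)+2\gamma)\le\delta+3\gamma$.

(ii) Let $n'=\lfloor n/2\rfloor$ and $\beta=\delta\gamma^2/100$, and define $b$ by $3e^b=(\beta n')^2$. Then $b\ge2\log n-C\log(1/(\epsilon\delta))$. With $p$ and $\imath$ computed under $P$, embed each record in the Hilbert space $L^2(p;\R^3)$ by
\[
\psi_{x,s}(y)=(1,s,s^2)\,e^{\imath(x;y)}\,\one\{\imath(x;y)\le b\}.
\]
Since $\int e^{\imath(x;y)}p(y)\,dy=1$ for every $x\in\R^d$, we have $0\le\langle\psi_{x,s},\psi_{x',s'}\rangle\le3e^b$.

For a law $Q$, let $\bar\psi_Q=\E_Q\psi_{X,S}$ and $D=\|\bar\psi_Q-\bar\psi_P\|$. The three components of $\bar\psi_P$ take values in $[0,1]$, so $\|\bar\psi_Q\|\le2+D$. Discarding the loss on $\{\imath>b\}$ gives
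\begin{equation}\label{eq:embed}
\MMSE_Q\ge\inf_h\big\langle(h^2,-2h,1),\bar\psi_Q\big\rangle\ge V_P(b)-\sqrt6\,D .
\end{equation}
Let $\Sigma$ be the covariance operator of $\psi_{X,S}$ under $Q$. For independent copies $\psi,\psi'$,
\[
\|\Sigma\|_{\rm HS}^2\le\E_Q\langle\psi,\psi'\rangle^2\le3e^b\,\E_Q\langle\psi,\psi'\rangle\le3e^b(2+D)^2 .
\]

Let $\hat\psi_1,\hat\psi_2$ be the sample means over two disjoint sets of $n'$ records, and put $T=\langle\hat\psi_1-\bar\psi_P,\hat\psi_2-\bar\psi_P\rangle$. Then $\E_QT=D^2$ and
\[
\mathrm{Var}_Q(T)\le\frac{2\|\Sigma\|_{\rm HS}D^2}{n'}+\frac{\|\Sigma\|_{\rm HS}^2}{n'^2}\le2\beta(2+D)D^2+\beta^2(2+D)^2 .
\]
Define $L=(V_P(b)-\epsilon)_+\,\one\{T\le\gamma^2/2\}$.

If $D<\gamma$, then $L\le\MMSE_Q$ by \eqref{eq:embed}. If $D\ge\gamma$, then $(2+D)/D^2\le3/\gamma^2$, and Chebyshev's inequality gives
\[
\Pb_Q(L>0)\le4\big(6\beta/\gamma^2+9\beta^2/\gamma^4\big)\le\delta .
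\]
Thus $L$ is $\delta$-valid. For $Q=P$ we have $D=0$ and $\Pb_P(T>\gamma^2/2)\le16\beta^2/\gamma^4\le\delta$. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:slack}}\label{app:slack}
Extra samples can be ignored, so assume $n=\lfloor\exp(c_\epsilon d^{1/6})\rfloor$. Apply Lemma~\ref{lem:match} with $\gamma=\epsilon/3$ and $R=\lceil3\log n\rceil$. For $a\in\{0,1\}$, define $Q_a$ as follows: $\xi\sim\nu_a$, $(X|\xi)\sim\mathcal N(0,\frac{\xi}{2\sqrt d}I)$, and $S\sim\mathrm{Ber}(1/2)$ is independent of both. Then $\TV(Q_0,P)\le\gamma$.

Let $f_u$ be the density of $\mathcal N(0,(1+u)I)$ with respect to $\mathcal N(0,I)$. For $u,u'\in[0,1/2]$,
\[
\E[f_u(Z)f_{u'}(Z)]=(1-uu')^{-d/2}=\sum_{r\ge0}\binom{d/2+r-1}{r}(uu')^r,
\]
and the $r$th coefficient is at most $d^r$. By moment matching, the relative densities of $Y$ under $Q_0$ and $Q_1$ are at squared $L^2$ distance at most $\sum_{r>R}4^{-r}\le4^{-R}$. The two laws of the sanitized sample are therefore within $n2^{-R}=o(1)$ in total variation.

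Let $G$ be the component $\xi=x_0$ of $Q_1$, which has weight at least $1-\gamma$. Put $u=x_0/(2\sqrt d)$. Under $G$, its own information density $\imath_G$ has mean
\[
I_G=\frac d2\log(1+u)\ge\frac{\gamma\sqrt d}{8R^2}
\]
and variance $du/(1+u)\le2I_G$. For small $c_\epsilon$ we have $I_G\ge10\log n$. The information density of $Q_1$ is $\imath_G-\log(p_{Q_1}(Y)/p_G(Y))$, and $\Pb_G(p_{Q_1}(Y)>np_G(Y))\le1/n$. By \eqref{eq:Vbounds} and Chebyshev's inequality, $V_{Q_1}(3\log n)\le\gamma+o(1)$.

Theorem~\ref{thm:raw}(i), applied to $Q_1$ with $\gamma$ in place of $\epsilon$, gives $\Pb_{Q_1}(L>\epsilon)\le\delta+\gamma$ for large $d$. Hence $\Pb_{Q_0}(L>\epsilon)\le\delta+\gamma+o(1)\le\delta+\epsilon$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:gauss}}\label{app:gauss}
Write $P=P_d$ and $\mathcal I=\mathcal I_d$, and let $M=\lceil e^{(1-\sqrt\rho)\mathcal I}\rceil$. The proof of Corollary~\ref{cor:gauss} shows that $\imath/\mathcal I\to1$ in probability. Lemma~\ref{lem:code} with $b=(1-\sqrt\rho/2)\mathcal I$, together with \eqref{eq:Vbounds}, gives $\MMSE_{\widehat P_M}\to0$ in probability. By validity, it suffices to show that $n$ sanitized samples from the random law $\widehat P_M$ are within $o(1)$ in total variation of $n$ sanitized samples from $P$.

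\emph{Step 1: a pair kernel.} Write $U=(X,S)$ and $O=(Y,S)$. Let $K(u,o)$ be the density of $O$ given $U=u$ with respect to the law of $O$ under $P$. Put $G(u,u')=\E[K(u,O)K(u',O)]$. Then $\E G(U,u')=1$ for every $u'$, and
\[
G((x,s),(x',s'))=2\cdot\one\{s=s'\}\int\frac{\varphi(y-x)\varphi(y-x')}{p_s(y)}\,dy,
\]
where $p_s$ is the density of $Y$ given $S=s$. The integral is the joint density of two conditionally independent posterior draws of $X$ in class $s$, relative to the product of their marginals. These draws are jointly Gaussian, with correlation $\rho$ in each coordinate.

Let $R=\lfloor\rho^{-1/2}\rfloor$, so that $R\rho\le1/5$. For independent $U,U'\sim P$, a Gaussian integral gives
\[
\E\,G(U,U')^R\le2^R\Big[(1-\rho^2)^{-(R-1)/2}\big(1-(R-1)^2\rho^2\big)^{-1/2}\Big]^d\le2^Re^{R^2\rho^2d}.
\]
Since $\rho d\le2\mathcal I$, we obtain $\Gamma:=(\E G^R)^{1/R}\le2e^{2\sqrt\rho\,\mathcal I}$. Also $n/M\le e^{-4\sqrt\rho\,\mathcal I}$. Hence $n\Gamma/M\to0$.

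\emph{Step 2: second moment.} A sample from $\widehat P_M$ is generated by a uniform map $a:[n]\to[M]$ and i.i.d.\ codewords $U_1,\dots,U_M$. Let $\mathcal A$ be the set of maps that use no codeword more than $R$ times. Then $\Pb(a\notin\mathcal A)\le n(n/M)^R\to0$. The likelihood ratio of the sanitized sample, restricted to $\mathcal A$, is
\[
\ell(o_1,\dots,o_n)=\E\Big[\one\{a\in\mathcal A\}\prod_iK(U_{a(i)},o_i)\Big].
\]
It satisfies $\E_P\ell\to1$. With an independent copy $(a',U')$ of the map and the codewords,
\[
\E_P\ell^2=\E\Big[\one\{a,a'\in\mathcal A\}\prod_iG(U_{a(i)},U'_{a'(i)})\Big].
\]

Fix $a,a'\in\mathcal A$ and form the bipartite multigraph with edges $(a(i),a'(i))$. A vertex of degree one can be integrated out, which removes its edge and contributes a factor one. Repeat this until no such vertex is left, and let $r$ be the number of remaining edges. Finner's inequality \cite{finner} states that $\E\prod_if_i\le\prod_i(\E f_i^R)^{1/R}$ for nonnegative functions of independent variables, provided each variable enters at most $R$ of them. The expectation over the codewords is therefore at most $\Gamma^r$.

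If $r>0$, then $r\ge2$, and the remaining edges form a set of $r$ samples on which each of $a,a'$ takes at most $t=\lfloor r/2\rfloor$ values. For a given set and one map, this has probability at most
\[
\binom Mt\Big(\frac tM\Big)^r\le e^t\Big(\frac tM\Big)^{r-t}\le\Big(\frac{2r}M\Big)^{r/2}.
\]
Summing over sets and using $\binom nr\le(3n/r)^r$,
\[
\E_P\ell^2\le1+\sum_{r=2}^n\binom nr\Gamma^r\Big(\frac{2r}M\Big)^r\le1+\sum_{r\ge2}\Big(\frac{6n\Gamma}M\Big)^r=1+o(1).
\]
Thus $\E_P(\ell-1)^2\to0$. Together with $\Pb(a\notin\mathcal A)\to0$, this gives the required bound in total variation. \hfill$\square$

\end{document}
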